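\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\cO}{\mathcal{O}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\mE}{\mathbb{E}}
\newcommand{\Tarb}{T_{\mathrm{arb}}}
\newcommand{\Tcom}{T_{\mathrm{com}}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}

\title{The Trade-off between Time and Memory in Naming\\
Anonymous Synchronous Processors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how fast $n$ anonymous processors of a synchronous PRAM with $C$ shared read-write cells can give themselves the names $1,\dots,n$.
Time is the number of rounds of access to shared memory, and private computation is free.
For every $C\ge 1$, the optimum expected time is $\Theta(n/C+\log n/\log\log n)$ on the Arbitrary PRAM.
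It is $\Theta(\log n/\log(1+C/n)+\log n/\log\log n)$ on the Common PRAM, where conflicting writes must never occur.
The lower bounds hold even if $n$ is known, cells have unbounded capacity, and the probability of error is~$1/2$.
The upper bounds are attained by Las Vegas algorithms for known~$n$, and by Monte Carlo algorithms with polynomially small error for unknown~$n$.
These algorithms use cells of $\cO(\log n)$ bits and $\cO(n\log n)$ random bits in expectation.
This answers a question of Chlebus, De Marco and Talo, who treated constant and unbounded memory.
It also improves their running time $\cO(\log n)$, and shows that the lower bound $\Omega(\log n)$ stated in their paper does not hold.
\end{abstract}

\section{Introduction}

This paper is about a Parallel Random Access Machine (PRAM) whose $n$ processors are anonymous.
They work in lockstep, run the same code, have no identifiers, and communicate through $C$ shared read-write cells.
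In the \emph{naming} problem, they use private random bits to distribute the names $1,\dots,n$ among themselves, one name per processor.

Two rules for concurrent writing are of interest.
On the Arbitrary PRAM, different values may be sent to a cell in one round, and one of them is stored.
On the Common PRAM, all the values sent to a cell in one round have to agree.
It also matters whether $n$ is \emph{known}, meaning that the code may refer to it.
For known~$n$ we seek Las Vegas algorithms, which stop almost surely and never err.
For unknown~$n$ these do not exist~\cite{CDT,KOP}, and we seek Monte Carlo algorithms, which err with a small probability.

Chlebus, De Marco and Talo~\cite{CDT} introduced this problem and studied it for constant and for unbounded memory.
They asked what happens when $n$ and $C$ are independent parameters.
We determine the optimum time for all values of these parameters, up to a constant factor.

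\paragraph{The summary of the results.}
Write $\lg$ for the binary logarithm, and define
\[
\Tarb(n,C)=\frac{n}{C}+\frac{\lg n}{\lg\lg n},
\qquad
\Tcom(n,C)=\frac{\lg n}{\lg(1+C/n)}+\frac{\lg n}{\lg\lg n}.
\]
We allow $C=\infty$, in which case the first terms vanish.
The model is that of~\cite{CDT}.
In particular, private computation is free, memory is initially zero, and a Common algorithm may never attempt conflicting writes.
Let $T$ be $\Tarb$ or $\Tcom$, according to the variant of PRAM.
The following holds for each fixed $a\ge1$, all sufficiently large~$n$, and all~$C$.
\begin{enumerate}
\item A naming algorithm with probability of error at most $1/2$ has expected time $\Omega(T(n,C))$, even if $n$ is known and cells have unbounded capacity (Corollary~\ref{cor:lower}).
\item For known~$n$, there is a Las Vegas algorithm that takes time $\cO(T(n,C))$ and uses $\cO(n\log n)$ random bits (Theorems~\ref{thm:lv-arb} and~\ref{thm:lv-com}).
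\item For unknown~$n$, there is a Monte Carlo algorithm with the same bounds and with probability of error $\cO(n^{-a})$ (Theorem~\ref{thm:mc}).
\end{enumerate}
The upper bounds hold both in expectation and with probability $1-\cO(n^{-a})$, and cells of $\cO(\log n)$ bits suffice.
Table~\ref{tab:summary} compares some instances with the earlier bounds.

\begin{table}[t]
\centering
\small
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|c|c|c|c|}
\hline
PRAM Model & Memory & \cite{CDT}, known $n$ & \cite{CDT}, unknown $n$ & This paper, both cases\\
\hline\hline
Arbitrary & any $C$ & --- & --- & $\Theta(\Tarb(n,C))$\\ \hline
Arbitrary & $\Theta(n/\log n)$ & $\cO(\log n)$ & $\cO(\log^2 n)$ & $\Theta(\log n)$\\ \hline
Arbitrary & $\Theta(n\log\log n/\log n)$ & $\cO(\log n)$ & $\cO(\log^2 n)$ & $\Theta(\log n/\log\log n)$\\ \hline
Common & any $C$ & --- & --- & $\Theta(\Tcom(n,C))$\\ \hline
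Common & $\Theta(n)$ & $\cO(\log n)$ & $\cO(\log^2 n)$ & $\Theta(\log n)$\\ \hline
Common & $\Theta(n\log^{\delta} n)$ & $\cO(\log n)$ & $\cO(\log^2 n)$ & $\Theta(\log n/\log\log n)$\\ \hline
either & unbounded & $\cO(\log n)$ & $\cO(\log n)$ & $\Theta(\log n/\log\log n)$\\ \hline
\end{tabular}
\caption{\label{tab:summary}
The time of naming, where $\delta>0$ is any constant.
For unknown~$n$, an amount of memory expressed in terms of $n$ is the amount used with high probability.}
\end{table}

\paragraph{Previous and related work.}
The closest work is that of Chlebus, De Marco and Talo~\cite{CDT}, whose Monte Carlo algorithms also appeared in~\cite{CDT-MC}.
With constant memory, they obtained time $\cO(n)$ on the Arbitrary PRAM and $\cO(n\log n)$ on the Common PRAM.
With unbounded memory and known~$n$, they obtained time $\cO(\log n)$, using $\cO(n/\log n)$ and $\cO(n)$ cells respectively.
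For unknown~$n$, their algorithms either use these amounts of memory with $\cO(\log^2 n)$ time and $\cO(n\log^2 n)$ random bits, or use about $n^2$ cells with $\cO(\log n)$ time and $\cO(n\log n)$ random bits.
They also showed that $\Omega(n\log n)$ random bits are necessary, and that $\cO(n\log n)$ random bits force an inverse polynomial probability of error when $n$ is unknown \cite[Propositions 1 and~3]{CDT}.

Three lower bounds on time are stated in~\cite{CDT}, and we rely on none of them.
The first is $\Omega(n/C)$ for the Arbitrary PRAM, of which we include a short direct proof.
The second is $\Omega(n\log n/C)$ for the Common PRAM.
Our Theorem~\ref{thm:lower-com} agrees with it for $C=\cO(n)$ and is stronger when $C/n\to\infty$.
The third is $\Omega(\log n)$ for any amount of memory \cite[Theorem~3]{CDT}, and our algorithms contradict it.
The gap is in Lemma~2 of that paper.
Its proof assumes that if nothing written by a processor $w$ reaches a processor~$v$, then changing the random bits of $w$ cannot affect~$v$.
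After such a change, however, $w$ may write to a cell that $v$ reads.

Naming in asynchronous shared memory was studied by E\u{g}ecio\u{g}lu and Singh~\cite{ES} and by Kutten, Ostrovsky and Patt-Shamir~\cite{KOP}.
The logarithmic lower bound in~\cite{KOP} is for asynchronous systems and is not affected by our results.
Naming on a beeping channel was studied in~\cite{CDT-beeps}.

Several of our tools originate in work on PRAMs with named processors.
Cole and Vishkin~\cite{CV} computed prefix sums in time $\cO(\log n/\log\log n)$, and Beame and H{\aa}stad~\cite{BH} proved the matching lower bound for parity.
Our Lemma~\ref{lem:ranks} adapts the standard methods of table look-up and modular arithmetic to anonymous processors.
Fich, Ragde and Wigderson~\cite{FRW} used extra memory to simulate a step of a Priority PRAM in $\cO(\log n/\log\log n)$ steps of a Common PRAM, and our test for collisions is in the spirit of their simulation.
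Boppana~\cite{Boppana} determined the cost of such simulations as a function of the number of processors.

From~\cite{CDT} we take the overall scheme of throwing balls into bins, ranking them and counting the names.
We also take from there the service of labeled balls one at a time, the relocation of balls after a detected collision, and the idea that a Common write should reveal only whether it happened.
Searching for the size of a system by doubling and bisection goes back to Willard~\cite{Willard}.

\section{Technical Preliminaries}
\label{sec:prelim}

All the processors start together.
In a round, a processor computes privately, using finitely many fair random bits, and either reads one shared cell, writes one shared cell, or pauses.
A read returns what the cell held at the end of the previous round.
All the cells initially hold~$0$, and the code may refer to~$C$.

\paragraph{PRAM variants.}
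The guarantees of an algorithm for the Arbitrary PRAM must hold however the successful writers are selected.
An algorithm for the Common PRAM must be \emph{legal}: no outcome of the random bits may cause two different values to be sent to one cell in one round.
This applies to Monte Carlo algorithms too.

\paragraph{Conventions and notations.}
We fix an integer $a\ge1$ and put $\gamma=96(a+2)$.
Constants in asymptotic notation may depend on~$a$, but not on $n$ or~$C$.
Our procedures have a parameter $N=2^\ell$, which is at least a sufficiently large constant $N_0=N_0(a)$.
We put
\[
\lambda=\lceil \ell/\lg\ell\rceil,\qquad\text{so that}\qquad \ell^{\lambda}\ge N .
\]
The parameter $N$ is \emph{accurate} if $n\le N\le\gamma n$.

An \emph{attempt} is a procedure with the following properties, for every number $n\ge1$ of processors.
It obeys the rule for concurrent writing, ends in the same round at all the processors, and leaves the memory zeroed.
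It gives every processor a tentative name and a number~$s$, the same for all, such that the set of tentative names is exactly $\{1,\dots,s\}$.
The names are thus correct if and only if $s=n$.
To \emph{abort} an attempt is to set $s$ and all the tentative names to~$1$.

\paragraph{Exchanges.}
An \emph{exchange of width $M$} uses $M$ virtual cells that hold~$0$.
Each processor decides beforehand on at most one write and at most one read.
The writes are performed first, then the reads, and then the writers reset their cells to~$0$.

\begin{lemma}
\label{lem:exchange}
An exchange of width $M$ can be performed in $\cO(1+M/C)$ rounds, using the first $\min\{M,C\}$ cells.
\end{lemma}

\begin{proof}
Split the virtual cells into groups of $\min\{M,C\}$ cells, the last one possibly smaller.
Map the groups to the real cells one after another.
For each group, spend one round on writing, one on reading and one on resetting.
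Two writes meet in a real cell only if they address the same virtual cell, so legality is preserved.
\end{proof}

A \emph{vote} is an exchange of width~$1$ in which the processors satisfying some condition write~$1$ and all the processors read.

Suppose that each processor holds either one integer in $[0,w)$ or nothing.
Procedure \textsc{Cover}$(w)$ tells everybody whether all the $w$ integers are held.
In one exchange, a holder of $x$ writes $1$ to cell $x$ and reads cell $(x+1)\bmod w$.
Two votes then establish whether there is any holder, and whether any holder has read~$0$.
All the integers are held exactly when the first answer is yes and the second is no.

\paragraph{Balls into bins.}
Let each of $n$ balls choose one of $m$ bins and one of $R$ labels, uniformly and independently.
For an integer $q\ge1$, call a ball \emph{bad} if its bin contains more than $q$ balls or contains another ball with the same label.

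\begin{lemma}
\label{lem:bad}
If $n\le N$ and $6N/m\le q\le\ell^2$, then there are at most $N(2^{-q}+q/R)+N^{2/3}$ bad balls, with probability at least $1-\exp(-N^{1/4})$.
\end{lemma}

\begin{proof}
A given ball shares its bin with at least $q$ others with probability at most $\binom nq m^{-q}\le (en/(mq))^q\le2^{-q}$.
It shares both bin and label with another ball with probability at most $n/(mR)\le q/R$.
So the expected number of bad balls is at most $N(2^{-q}+q/R)$.

Inserting a ball increases the number of bad balls by between $0$ and $q+1$.
Hence changing the choices of one ball changes this number by at most $q+1$.
By the bounded differences inequality~\cite{McDiarmid}, the number exceeds its expectation by $N^{2/3}$ with probability at most
$\exp\bigl(-2N^{4/3}/(n(q+1)^2)\bigr)\le\exp(-N^{1/4})$.
\end{proof}

\paragraph{Verifying collisions.}
Suppose that the processors are distributed among \emph{slots}, and each slot has $K\ge2$ cells of its own.
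Put $\kappa=\lfloor\lg K!\rfloor=\Theta(K\log K)$.
Procedure \textsc{Verify}$(K)$ runs in all the slots at once.

For $K=2$, it is the coin test of~\cite{CDT}, written as one exchange.
A processor writes $1$ to a random one of the two cells of its slot, reads the other, and reports a collision if it reads~$1$.

For $K\ge3$, fix a set of $2^\kappa$ permutations of $\{1,\dots,K\}$.
A processor $v$ picks $\pi_v$ uniformly from this set.
In round $j=1,\dots,K$, it writes the number $j$ to cell $\pi_v(j)$ of its slot.
It then reads the $K$ cells, and reports a collision if cell $\pi_v(j)$ does not hold $j$ for some~$j$.
Finally it zeroes the $K$ cells.
This takes $3K$ rounds and requires $K$ real cells per slot.

\begin{lemma}
\label{lem:verify}
Procedure \textsc{Verify}$(K)$ is legal on the Common PRAM.
A processor that is alone in its slot reports no collision.
In a slot with several processors, either all of them report a collision or none does, and the latter has probability at most $2^{-\kappa}$.
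\end{lemma}

\begin{proof}
All the values written in one round are equal, so the procedure is legal.
If the processors in a slot all make the same random choice, then none of them reports a collision.
For two or more processors, this has probability at most $2^{-\kappa}$.

Conversely, suppose that some $v$ reports no collision.
We show that all the choices in its slot are equal.
This is clear for $K=2$.
For $K\ge3$, cell $x$ is left with the value $\max_w\pi_w^{-1}(x)$, where $w$ ranges over the slot.
So $\pi_w^{-1}(x)\le\pi_v^{-1}(x)$ for all $w$ and~$x$.
The two sides have the same sum over~$x$, and therefore $\pi_w=\pi_v$.
\end{proof}

\paragraph{Computing ranks.}
Let $m\le 8N$ be a power of~$2$, and suppose that every processor is in one of the bins $0,\dots,m-1$.
Each occupied bin has a positive integer \emph{weight}, known to the processors in it.
Empty bins have weight~$0$, and the total weight is at most~$N^2$.
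The \emph{offset} of a bin is the total weight of the bins before it.

\begin{lemma}
\label{lem:ranks}
There is a procedure \textsc{Rank} that consists of $\cO(\lambda)$ exchanges of width at most~$m$, writes values of $\cO(\ell)$ bits, uses $\cO(\ell)$ random bits per processor, and is legal on the Common PRAM for every~$n$.
Either all the processors learn that it has failed, or each learns the offset of its bin and the total weight.
If $N$ is accurate, then it fails with probability $\cO(n^{-a})$.
\end{lemma}

\begin{proof}
Put $d=\lceil\sqrt\ell\,\rceil$.
Let $P$ be a set of $2\lambda$ primes in $(\ell,\ell^2]$, which exists for large $\ell$ by the prime number theorem.
Their product exceeds~$N^2$.
Let $W$ be the number of triples $(p,y,u)$ with $p\in P$, $y=(y_0,\dots,y_{d-1})\in\{0,\dots,p-1\}^d$ and $0\le u<d$.
Then $W\le 2\lambda d\,\ell^{2d}$, so
\[
g=\lceil\lg(W\ell^2)\rceil=\cO(\sqrt\ell\log\ell)=\cO(\lambda).
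\]
The procedure has four parts.

\emph{Merging.}
After $j$ merges, a processor knows the weight of the aligned interval of $2^j$ bins that contains its bin, and the offset of its bin within that interval.
A merge is one exchange.
Each processor writes the weight of its interval to the cell indexed by that interval, and reads the cell of the sibling interval.
An empty sibling correctly yields~$0$.
If $m\le2^g$, then $\lg m$ merges complete the task.
Otherwise we perform $g$ merges and call the resulting $m'=m/2^g$ intervals \emph{blocks}.

\emph{Assigning roles.}
A \emph{role} is a tuple $(i,p,y,u)$, where $0\le i<m'$ is a block and $(p,y,u)$ is a triple as above.
There are $H=m'W\le m/\ell^2$ roles, which we number from~$0$.
Let $H'$ be the power of $2$ in $[H,2H)$.
Each processor picks a random integer in $[0,H')$ and holds the role with that number, if there is one.
The processors run \textsc{Cover}$(H)$, and declare failure if some role has no holder.
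For accurate~$N$, this has probability at most
\[
H e^{-n/(2H)}\le 8N e^{-\ell^2/(16\gamma)}=\cO(n^{-a}).
\]
From now on, every role has a holder.

\emph{Summing.}
Let $\sigma_j(i,p)$ be the total weight of the blocks $i-d^j+1,\dots,i$, modulo~$p$, where blocks with negative indices weigh~$0$.
Then
\[
\sigma_{j+1}(i,p)=\sum_{u=0}^{d-1}\sigma_j(i-ud^j,p)\bmod p .
\]
We maintain that after $j$ steps the holders of $(i,p,y,u)$ know $\sigma_j(i,p)$.
For $j=0$ one exchange suffices, in which the processors write the weights of their blocks and the holders read them.
A step consists of three exchanges, in which a holder of $(i,p,y,u)$ acts as follows.
\begin{enumerate}
\item It writes $\sigma_j(i,p)$ to cell $(i,p)$ and reads cell $(i-ud^j,p)$. It takes the value $0$ if $i-ud^j<0$.
\item It writes $1$ to cell $(i,p,y)$ if the value just obtained differs from~$y_u$. In any case it reads cell $(i,p,y)$.
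\item If it has just read~$0$, it writes $(y_0+\dots+y_{d-1})\bmod p$ to cell $(i,p)$. In any case it reads cell $(i,p)$.
\end{enumerate}
Fix $i$ and~$p$.
Since all the roles are held, cell $(i,p,y)$ stays $0$ in the second exchange for exactly one vector~$y$, the one with $y_u=\sigma_j(i-ud^j,p)$ for all~$u$.
So the third exchange is legal and delivers $\sigma_{j+1}(i,p)$.
After $\lceil\log_d m'\rceil=\cO(\lambda)$ steps, the holders of $(i,p,y,u)$ know the total weight of the blocks $0,\dots,i$ modulo~$p$.

\emph{Collecting.}
For each $p\in P$ there are two exchanges, in both of which the holders of the roles $(i,p,y,u)$ write their residue to cell~$i$.
In the first, a processor reads the cell of the block preceding the block of its bin, if there is one.
In the second, it reads the cell of the last block.
The Chinese remainder theorem now gives it the weight of all the blocks before its own, and the total weight.
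It adds the former to the offset found by merging.

In every exchange above, all the processors that write to one cell write the same value.
\end{proof}

\section{Lower Bounds on Running Time}
\label{sec:lower}

In this section the code may depend on $n$ and~$C$, and cells have unbounded capacity.
An execution is \emph{$(t,C)$-successful} if it ends within $t$ rounds with correct names and writes only to the first $C$ cells.
This definition also covers algorithms that have more memory but are unlikely to use it.

We give each processor its random bits in advance, as an infinite \emph{tape}, and write $\mu$ for the uniform measure on tapes.
We will run the code written for $n$ processors with other numbers of processors.
A processor that then meets a situation for which the code prescribes no action halts without a name.
For the analysis, the processors have hidden indices.
On the Arbitrary PRAM we always use the \emph{priority rule}, under which the writer of the smallest index \emph{wins} the cell.

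We begin with the bound for the Arbitrary PRAM stated in \cite[Theorem~2]{CDT}.

\begin{theorem}
\label{thm:lower-arb}
If an algorithm for an Arbitrary PRAM with $n\ge5$ processors is $(t,C)$-successful with probability at least $1/4$, then $t\ge n/(32C)$.
\end{theorem}

\begin{proof}
In a successful execution, at most $Ct$ processors ever win a cell.
By averaging, there is a set $I$ of four processors such that the probability that the execution is successful and some member of $I$ wins a cell is at most $4Ct/n$.

Fix the tapes of the other $n-4$ processors and run them alone for $t$ rounds.
Let $f(\rho)$ be the output of a processor with tape $\rho$ whose reads are answered from this reduced execution and whose writes are discarded.
If no member of $I$ wins a cell in the full execution, then the two executions have the same contents of memory in every round, by induction.
Success then requires that the values of $f$ on the four tapes of $I$ be the four names left unused in the reduced execution.
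These values are independent and identically distributed.
If they equal those four names with probabilities $p_1,\dots,p_4$, then the requirement is met with probability $4!\,p_1p_2p_3p_4\le 4!/4^4=3/32$.
It follows that $1/4\le 3/32+4Ct/n$, which gives the claim.
\end{proof}

Next we consider a legal algorithm for the Common PRAM, with $C$ finite.
Put $L=\lg(1+C/n)$.
Since $\lg(1+x)\ge x$ for $0\le x\le1$, we have
\begin{equation}
\label{eq:min}
\min\{C,n\}\le nL .
\end{equation}
The proof has two ingredients.
As long as two processors could be superfluous, legality determines the values written, so there are few possible histories of the memory.
On the other hand, a history that leads to correct names must typically rule out most tapes, so each such history is very unlikely.

A \emph{history} $h$ of length $j$ specifies, for each of the rounds $1,\dots,j$, which cells are written and one value for each of them.
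Such a triple of a round, a cell and a value is an \emph{entry} of~$h$.
If the reads of a processor are answered according to~$h$, then its tape determines its actions in rounds $1,\dots,j+1$.
The tape is \emph{consistent} with $h$ if all its writes in rounds $1,\dots,j$ are entries of~$h$.
Let $S(h)$ be the set of tapes consistent with~$h$.
A tuple of tapes, of any size, \emph{generates} $h$ if all its tapes are in $S(h)$ and each entry of $h$ is written by at least one of them.
We use three properties.
\begin{enumerate}
\item[(H1)] An $n$-tuple generates exactly the histories of the initial segments of its execution.
\item[(H2)] Of two histories generated by one tuple, one is a prefix of the other.
\item[(H3)] If a tuple generates $h$, then it still does so after a tape from $S(h)$ is added.
\end{enumerate}
The first two follow by induction on rounds, because the entries of a generated history in a round are exactly the writes made by the tapes in that round.
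The third is immediate from the definition.

Call a history \emph{loose} if some tuple of at most $n-2$ tapes generates it.

\begin{lemma}
\label{lem:branching}
A loose history has at most $2^{3nL}$ extensions by one round that are generated by $n$-tuples and involve only the first $C$ cells.
\end{lemma}

\begin{proof}
Let $h$ be loose.
Suppose that two tapes in $S(h)$ write different values to one cell in the round after~$h$.
Add both to a tuple of at most $n-2$ tapes that generates~$h$, and add copies of one of them until there are $n$ tapes.
By (H3) and (H1), this gives an illegal execution.
So $h$ determines the only value that can be written to each cell in the next round.

An extension is therefore determined by the set of cells written, which has at most $n$ elements.
If $C\le n$, then there are $2^C\le2^{nL}$ such sets, by~\eqref{eq:min}.
If $C>n$, then $L\ge1$, and there are at most $(eC/n)^n\le2^{3nL}$ such sets.
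\end{proof}

Fix $t$, and let $G$ be the set of $n$-tuples whose executions are $(t,C)$-successful.
For an $n$-tuple~$\vec\rho$, let $h(\vec\rho\,)$ be the shortest history generated by $\vec\rho$ that either is not loose or has length~$t$.
Put $\cH=\{h(\vec\rho\,):\vec\rho\in G\}$.
Every proper prefix of a member of $\cH$ is loose and shorter than~$t$.
Hence no member of $\cH$ is a proper prefix of another, and Lemma~\ref{lem:branching} gives
\begin{equation}
\label{eq:count}
|\cH|\le 2^{3nLt}.
\end{equation}

\begin{lemma}
\label{lem:extra}
If $n\ge4$ and $t\le \lg n/(10L)$, then a random $n$-tuple $\vec\rho$ satisfies
\[
\mE\bigl[\mathbf 1_{G}(\vec\rho\,)\cdot\mu(S(h(\vec\rho\,)))\bigr]\le\sqrt{\frac{\lg n}{n}}\ .
\]
\end{lemma}

\begin{proof}
Draw $n+1$ independent tapes $\rho_1,\dots,\rho_{n+1}$, and let $\vec\rho_{-i}$ be the $n$-tuple without~$\rho_i$.
Let $D$ be the set of indices $i$ such that $\vec\rho_{-i}\in G$ and $\rho_i\in S(h(\vec\rho_{-i}))$.
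The expectation in the lemma equals $\mE[\,|D|\,]/(n+1)$.
It suffices to show that $|D|\le\sqrt{n\lg n}$ always holds, and for this we may assume $|D|\ge3$.

For $i\in D$, the whole $(n+1)$-tuple generates $h(\vec\rho_{-i})$, by~(H3).
These histories belong to~$\cH$, so by (H2) they are all equal to one history~$h$.

Suppose that $h$ is loose.
Then it has length~$t$, and so it determines the name $f(\rho)$ taken by a processor with tape~$\rho$.
For each $i\in D$, the values $f(\rho_j)$ with $j\ne i$ are $1,\dots,n$ in some order.
For distinct $i,j\in D$, both $f(\rho_i)$ and $f(\rho_j)$ must then be the one name missed by the other $n-1$ tapes.
Removing a third index of $D$ leaves a repeated name, which is a contradiction.

So $h$ is not loose.
Take any three indices in~$D$.
The remaining $n-2$ tapes are consistent with $h$ but do not generate it.
Hence some entry of $h$ has all its writers among these three indices.
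This entry has at least two writers, since the removal of any one index of $D$ leaves a tuple that generates~$h$.
One entry can therefore serve at most $|D|-2$ triples.
By~\eqref{eq:min}, the history $h$ has at most $t\min\{C,n\}\le (n\lg n)/10$ entries.
We obtain
\[
\binom{|D|}{3}\le(|D|-2)\cdot\frac{n\lg n}{10}\ .
\]
Thus $\frac23|D|^2\le|D|(|D|-1)\le\frac35\, n\lg n$, and so $|D|\le\sqrt{n\lg n}$.
\end{proof}

\begin{theorem}
\label{thm:lower-com}
For all sufficiently large $n$ and all finite~$C$, if a legal algorithm for a Common PRAM with $n$ processors is $(t,C)$-successful with probability at least $1/4$, then
\[
t>\frac{\lg n}{10\lg(1+C/n)}\ .
\]
\end{theorem}

\begin{proof}
Suppose that $t\le\lg n/(10L)$.
By Lemma~\ref{lem:extra} and Markov's inequality, the probability that $\vec\rho\in G$ and $\mu(S(h(\vec\rho\,)))>n^{-1/3}$ is at most $n^{-1/6}\sqrt{\lg n}\le1/8$.
So with probability at least $1/8$, the tuple generates some $h\in\cH$ with $\mu(S(h))\le n^{-1/3}$.
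A given history $h$ is generated with probability at most $\mu(S(h))^n$, because all the $n$ tapes must lie in $S(h)$.
By~\eqref{eq:count},
\[
\frac18\le 2^{3nLt}\cdot n^{-n/3}\le n^{3n/10-n/3}=n^{-n/30},
\]
which is false for large~$n$.
\end{proof}

The last bound does not depend on the amount of memory.
It is a reduction from parity.

\begin{fact}[Beame and H{\aa}stad \cite{BH}]
\label{fact:parity}
A deterministic concurrent-read concurrent-write PRAM with the priority rule and $n^{\cO(1)}$ named processors needs $\Omega(\log n/\log\log n)$ steps to compute the parity of $n$ bits.
This holds for non-uniform programs with unrestricted private computation, and with no limit on the number or capacity of cells.
\end{fact}

\begin{theorem}
\label{thm:lower-abs}
If an algorithm for an Arbitrary or Common PRAM with $n$ processors is $(t,\infty)$-successful with probability at least $1/4$, then $t=\Omega(\log n/\log\log n)$.
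\end{theorem}

\begin{proof}
Let $x\in\{0,1\}^n$ be an input with $|x|$ ones.
For $0\le k\le n$, a \emph{trial for $k$} has $2n-k$ named processors and its own region of memory.
For $i\le n$, the $i$th processor is active if $x_i=1$.
The other $n-k$ processors are always active.
The active processors run the naming algorithm for $t$ rounds under the priority rule.

The trial then checks in $\cO(1)$ steps whether they have taken the names $1,\dots,n$, each exactly once.
An active processor without a name in this range raises an alarm.
Every other active processor writes its index to a fresh cell addressed by its name, and raises the alarm if it reads back a different index.
Further $n$ processors inspect one of these cells each, and raise the alarm if it is empty.
The trial accepts if there is no alarm.

There are $n+|x|-k$ active processors.
So the trial never accepts if $|x|\ne k$, and it accepts with probability at least $1/4$ if $|x|=k$.
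Run $3n$ independent trials for each~$k$, all in parallel.
The probability that, for some~$x$, all the trials for $k=|x|$ reject is at most $2^n(3/4)^{3n}<1$.
Fix tapes for which this does not happen.
Then $|x|$ is odd exactly when some trial for an odd $k$ accepts.
This computes parity deterministically in $t+\cO(1)$ steps with $\cO(n^3)$ processors, and Fact~\ref{fact:parity} applies.
\end{proof}

\begin{corollary}
\label{cor:lower}
A naming algorithm for $n$ processors and $C$ cells with probability of error at most $1/2$ has expected time $\Omega(\Tarb(n,C))$ on the Arbitrary PRAM and $\Omega(\Tcom(n,C))$ on the Common PRAM.
\end{corollary}

\begin{proof}
Let $E$ be the expected time.
By Markov's inequality, the algorithm is $(\lfloor 4E\rfloor,C)$-successful with probability at least $1/4$.
Combine Theorem~\ref{thm:lower-abs} with Theorem~\ref{thm:lower-arb} or Theorem~\ref{thm:lower-com}.
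\end{proof}

\section{Las Vegas for Arbitrary with Any Memory}
\label{sec:arb}

The algorithm repeats the procedure in Figure~\ref{fig:arb}.
It has about $N/\lambda$ bins, each of which serves its processors one at a time.
We can afford only $\cO(\lambda)$ exchanges, which may be too few for the fullest bin, so the processors left waiting move to a second set of bins.
Let $m$ be the power of $2$ in $[N/\lambda,2N/\lambda)$, and put $q=(a+6)\lambda$ and $R=N^{a+2}$.

\begin{figure}[ht]
\hrule\smallskip
\textbf{Procedure} \textsc{Arbitrary-Attempt}$(N)$
\smallskip\hrule
\begin{enumerate}
\item Pick a random label in $[1,R]$, a random first bin in $[0,m)$, and a random second bin in $[m,2m)$. Start as \emph{waiting}.
\item Run two epochs. In the first, use the first bin. In the second, use the second bin if still waiting when the epoch starts, and otherwise pause. An epoch consists of exchanges $j=1,\dots,q$:
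\begin{itemize}
\item if waiting, write the label to the cell of the bin; in any case, read this cell;
\item if waiting and the value read equals the label, become \emph{served} in this bin with \emph{ticket}~$j$.
\end{itemize}
\item Vote on whether anybody is still waiting. If so, abort.
\item Run \textsc{Rank} on the $2m$ bins, staying in the bin of service. The weight of a bin is the number of exchanges in which its cell was nonzero. If \textsc{Rank} fails, abort.
\item Take the offset plus the ticket as the tentative name, and the total weight as $s$.
\end{enumerate}
\hrule
\caption{\label{fig:arb}The code of one attempt for a processor of an Arbitrary PRAM.}
\end{figure}

\paragraph{Balls into bins.}
We treat the processors as balls, and define bad processors by their first bins and labels, as in Lemma~\ref{lem:bad}.

\begin{lemma}
\label{lem:arb}
Procedure \textsc{Arbitrary-Attempt}$(N)$ is an attempt.
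It takes $\cO(\Tarb(N,C))$ rounds, uses $\cO(n\ell)$ random bits, and writes $\cO(\ell)$-bit values to the first $\cO(N/\lambda)$ cells only.
If $N$ is accurate, then with probability $1-\cO(n^{-a})$ the random bits are such that $s=n$, whichever writes succeed.
\end{lemma}

\begin{proof}
During an epoch, the cell of a bin is nonzero exactly as long as somebody is waiting there, and in each such exchange somebody is served.
So the tickets issued in a bin of weight $w$ are exactly $1,\dots,w$, and the processors served there know~$w$.
The total weight is at most $2mq\le N^2$.
By Lemma~\ref{lem:ranks}, the tentative names form the set $\{1,\dots,s\}$.
There are $\cO(\lambda)$ exchanges of width at most~$2m$.
By Lemma~\ref{lem:exchange}, they take $\cO(\lambda+\lambda m/C)=\cO(\lambda+N/C)$ rounds.

Let $N$ be accurate.
All the labels are distinct, except with probability at most $n^2/R\le n^{-a}$.
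If they are, then no two processors get the same ticket in the same bin.
It remains to bound the probability of aborting.

A processor that is not bad is served in the first epoch.
Since $6N/m\le q\le\ell^2$, Lemma~\ref{lem:bad} shows that there are at most $N(2^{-q}+q/R)+N^{2/3}\le N/\ell$ bad processors, except with probability $\exp(-N^{1/4})$.
Condition on such a set of bad processors.
Their second bins are still uniform and independent.
Some second bin receives at least $q$ of them with probability at most
\[
m\Bigl(\frac{eN}{\ell mq}\Bigr)^{q}\le N\ell^{-q}\le N^{-a-5}.
\]
Otherwise everybody is served.
Finally, \textsc{Rank} fails with probability $\cO(n^{-a})$, and its failure depends only on its own random bits.
\end{proof}

For known $n\ge N_0$, algorithm \textsc{Arbitrary-LV} takes $N$ to be the least power of $2$ that is at least~$n$, and repeats \textsc{Arbitrary-Attempt}$(N)$ until $s=n$.

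\begin{theorem}
\label{thm:lv-arb}
For all sufficiently large $n$ and all~$C$, algorithm \textsc{Arbitrary-LV} is Las Vegas.
It takes time $\cO(\Tarb(n,C))$ and uses $\cO(n\log n)$ random bits, both in expectation and with probability $1-\cO(n^{-a})$.
\end{theorem}

\begin{proof}
The algorithm stops only when $s=n$, and then the names are correct.
The parameter $N$ is accurate.
By Lemma~\ref{lem:arb}, each attempt is the last one with probability $1-\cO(n^{-a})\ge1/2$, regardless of the earlier attempts.
So the first attempt suffices with the stated probability, and the expected number of attempts is at most~$2$.
\end{proof}

The time of \textsc{Arbitrary-LV} is optimal for every~$C$, by Corollary~\ref{cor:lower}.

\section{Las Vegas for Common with Any Memory}
\label{sec:com}

Procedure \textsc{Verify}$(K)$ misses a collision with probability at most $2^{-\kappa}$.
To benefit from this, a relocated processor must cause a new collision with a comparably small probability.
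We therefore begin by quickly seating nearly all the processors in slots of their own.
The others are relocated only within a reserve of slots, which stays almost empty.

Let $q_0$ be the power of $2$ in $[\ell^{1/3},2\ell^{1/3})$, and put $q=6q_0$ and $m=N/q_0$.
There are $mq=6N$ \emph{primary slots} $(b,j)$, where $0\le b<m$ and $1\le j\le q$, and there are $N$ \emph{reserve slots}.
Put
\[
K=\max\Bigl\{2,\ \min\bigl\{\lfloor C/(8N)\rfloor,\ \lfloor\ell^{1/4}\rfloor\bigr\}\Bigr\},
\qquad
\kappa=\lfloor\lg K!\rfloor,
\qquad
r=\Bigl\lceil\frac{2(a+1)\ell}{\kappa}\Bigr\rceil .
\]

An \emph{election} finds the candidates with the largest $q$-bit label in each bin.
It takes one exchange per bit, starting from the most significant one.
Candidates whose bit is $1$ write $1$ to the cell of their bin, and candidates whose bit is $0$ withdraw if they read $1$ there.
The whole procedure is given in Figure~\ref{fig:com}.

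\begin{figure}[ht]
\hrule\smallskip
\textbf{Procedure} \textsc{Common-Attempt}$(N)$
\smallskip\hrule
\begin{enumerate}
\item Pick a random bin $b\in[0,m)$ and a random label of $q$ bits.
\item For $j=1,\dots,q$, run an election among the processors that have no slot yet. Upon winning, take the primary slot $(b,j)$.
\item If still without a slot, take a random reserve slot.
\item Perform $r$ \emph{stages}. In a stage, run \textsc{Verify}$(K)$, and upon reporting a collision move to a random reserve slot.
\item Run \textsc{Rank} on the $7N$ slots, padded with $N$ empty ones, where an occupied slot has weight~$1$. If \textsc{Rank} fails, abort.
\item Take the offset plus $1$ as the tentative name, and the total weight as $s$.
\end{enumerate}
\hrule
\caption{\label{fig:com}The code of one attempt for a processor of a Common PRAM.}
\end{figure}

\paragraph{Balls into bins.}
Define bad processors by the choices in step~1, with $R=2^q$.
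Put $\varepsilon=2^{-\ell^{1/3}}$.
If $n\le N$, then by Lemma~\ref{lem:bad} the number of bad processors is at most
\begin{equation}
\label{eq:bad}
N(q+1)2^{-q}+N^{2/3}\le\varepsilon N,
\end{equation}
except with probability $\exp(-N^{1/4})$.

\begin{lemma}
\label{lem:stages}
Only bad processors ever enter reserve slots.
If $n\le N$, then conditionally on any outcome of step~1 with at most $\varepsilon N$ bad processors, all the processors are in distinct slots after step~4 with probability at least $1-n^{-a}$.
\end{lemma}

\begin{proof}
A processor that is not bad is the sole winner of one of the $q$ elections in its bin.
Nobody enters a primary slot after step~2.
So this processor stays alone and never moves, by Lemma~\ref{lem:verify}.
Under the assumption of the lemma, at most $\varepsilon N$ reserve slots are therefore occupied at any time.

Call a processor \emph{crowded} if it shares its slot, and let $X_j$ be the number of crowded processors after $j$ stages.
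Condition on the configuration after $j$ stages.
In the next stage only crowded processors move, and the processors of one slot either all move or all stay.
By Lemma~\ref{lem:verify}, the expected number of crowded processors that stay is at most $2^{-\kappa}X_j$.
Remove the movers and place them one at a time.
Each lands in an occupied slot with probability at most~$\varepsilon$, and then increases the number of crowded processors by at most~$2$.
Hence
\[
\mE[X_{j+1}]\le(2^{-\kappa}+2\varepsilon)\,\mE[X_j].
\]
For large $N$ we have $\kappa\le\ell^{1/4}\lg\ell\le\ell^{1/3}-3$, so that $\varepsilon\le2^{-\kappa}/8$.
Since $\kappa\ge1$, the factor above is at most $\frac54\cdot2^{-\kappa}\le2^{-\kappa/2}$.
It follows that
\[
\Pr(X_r>0)\le\mE[X_r]\le n\,2^{-\kappa r/2}\le nN^{-a-1}\le n^{-a}. \qedhere
\]
\end{proof}

\begin{lemma}
\label{lem:com}
Procedure \textsc{Common-Attempt}$(N)$ is an attempt.
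It takes $\cO(\Tcom(N,C))$ rounds, uses $\cO(n\ell^2)$ random bits, and writes $\cO(\ell)$-bit values to the first $8NK$ cells only.
If $N$ is accurate, then with probability $1-\cO(n^{-a})$ it ends with $s=n$ and uses $\cO(n\ell)$ random bits.
\end{lemma}

\begin{proof}
Elections write only the value~$1$.
Together with Lemmas~\ref{lem:verify} and~\ref{lem:ranks}, this gives legality for every~$n$.
Unless the procedure aborts, the tentative names are the ranks of the occupied slots, so they form the set $\{1,\dots,s\}$.

If $K=2$, then $C<24N$, because $\ell^{1/4}\ge3$.
The procedure consists of $\cO(q^2+r+\lambda)=\cO(\ell)$ exchanges of width at most $14N$.
By Lemma~\ref{lem:exchange}, it takes $\cO(\ell N/C)$ rounds.
This is $\cO(\ell/\lg(1+C/N))$, since $\lg(1+x)\le x\lg e$.

If $K\ge3$, then $C\ge8NK$.
So every slot has $K$ real cells, and every exchange takes $\cO(1)$ rounds.
The time is
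\[
\cO(q^2+rK+\lambda)=\cO(\ell/\lg K+\lambda).
\]
For $K=\lfloor\ell^{1/4}\rfloor$, this is $\cO(\lambda)$.
Otherwise $K=\lfloor C/(8N)\rfloor$, so $1+C/N<8K+9$ and $\lg(1+C/N)=\cO(\lg K)$.
In both cases the time is $\cO(\Tcom(N,C))$.

Apart from choosing reserve slots, a processor uses $\cO(\ell+\kappa r)=\cO(\ell)$ random bits.
Only bad processors choose reserve slots, and each spends at most $(r+1)\ell=\cO(\ell^2)$ bits on this.
If $N$ is accurate and the bound~\eqref{eq:bad} holds, then these choices use $\cO(\varepsilon N\ell^2)=\cO(n)$ bits in total.
In that case $s=n$ with probability $1-\cO(n^{-a})$, by Lemmas~\ref{lem:stages} and~\ref{lem:ranks}.
\end{proof}

For known $n\ge N_0$, algorithm \textsc{Common-LV} takes $N$ to be the least power of $2$ that is at least~$n$, and repeats \textsc{Common-Attempt}$(N)$ until $s=n$.

\begin{theorem}
\label{thm:lv-com}
For all sufficiently large $n$ and all~$C$, algorithm \textsc{Common-LV} is legal and Las Vegas.
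It takes time $\cO(\Tcom(n,C))$ and uses $\cO(n\log n)$ random bits, both in expectation and with probability $1-\cO(n^{-a})$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:com}, the expected number of random bits in an attempt is $\cO(n\ell)+\cO(n^{-a})\cdot\cO(n\ell^2)=\cO(n\log n)$.
The rest is as in the proof of Theorem~\ref{thm:lv-arb}, with Lemma~\ref{lem:com} in place of Lemma~\ref{lem:arb}.
\end{proof}

The time of \textsc{Common-LV} is optimal for every~$C$, by Corollary~\ref{cor:lower}.

\section{Monte Carlo for Arbitrary and Common with Any Memory}
\label{sec:mc}

When $n$ is unknown, we first look for an accurate parameter~$N$ and then make a single attempt.

Each processor has one random string, whose bits it generates when they are first needed.
For $j\ge0$, put $w_j=2^{\lfloor j/8\rfloor}$.
To \emph{test} the index~$j$, every processor interprets the first $j$ bits of its string as an integer in $[0,2^j)$, and holds this integer if it is less than~$w_j$.
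The processors then run \textsc{Cover}$(w_j)$.
The index $j$ is \emph{positive} if all the integers in $[0,w_j)$ are held, and \emph{negative} otherwise.
The strings determine this for every index, whether or not it is tested.
The index $0$ is always positive.
The search in Figure~\ref{fig:estimate} does not need the outcomes to be monotone in~$j$.

\begin{figure}[ht]
\hrule\smallskip
\textbf{Procedure} \textsc{Estimate}
\smallskip\hrule
\begin{enumerate}
\item Test the indices $0,1,2,4,8,\dots$ until a negative one is found.
\item Bisect the interval between the last two indices tested, keeping its left end positive and its right end negative, until it becomes $[j,j+1]$.
\item Return the least power of two $N$ with $N\ge\max\{N_0,\ 2(a+2)\,j\,2^j\}$.
\end{enumerate}
\hrule
\caption{\label{fig:estimate}Estimating the number of processors. The procedure is legal on the Common PRAM.}
\end{figure}

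\paragraph{Balls into bins.}
Testing $j$ amounts to throwing $n$ balls into $2^j$ bins and asking whether the first $w_j$ bins are all occupied.
The answer changes when $2^j$ is of order $n/\log n$.

\begin{lemma}
\label{lem:estimate}
Procedure \textsc{Estimate} always terminates.
For sufficiently large~$n$, the following holds.
\begin{enumerate}
\item[(a)] It always performs $\cO(\log\log n)$ exchanges of width at most $4n^2$, uses $\cO(\log n)$ random bits per processor, and returns $N\le n^{\cO(1)}$.
\item[(b)] With probability at least $1-\exp(-n^{1/30})$, all the widths are at most $n^{1/4}$ and $N\le\gamma n$.
\item[(c)] With probability at least $1-n^{-a}$, we have $N\ge n$.
\end{enumerate}
\end{lemma}

\begin{proof}
A positive index $j$ satisfies $w_j\le n$, and so $j<8\lg n+8$.
Every tested index is thus at most $16\lg n+16$.
This gives termination and part~(a).

Call $j$ \emph{high} if $2^j\ge16n/\ln n$.
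For such $j$ we have $w_j\ge n^{1/9}$.
Suppose for a moment that the number of balls has the Poisson distribution with mean~$n$.
Then the bins are empty independently, each with probability $e^{-n/2^j}\ge n^{-1/16}$.
The number of balls equals $n$ with probability at least $1/(e\sqrt n)$, because $n!\le e\sqrt n\,(n/e)^n$.
So with exactly $n$ balls, a high index is positive with probability at most
\[
e\sqrt n\,\bigl(1-n^{-1/16}\bigr)^{n^{1/9}}\le e\sqrt n\,\exp(-n^{7/144}).
\]
Only $\cO(\log n)$ indices can be positive at all.
Hence no high index is positive, except with probability $\exp(-n^{1/30})$.
In that case each positive $j$ satisfies $2^j<16n/\ln n$, so $j\le\lg n$ and $j2^j\le24n$.
The tested indices are then at most $2\lg n$, the widths are at most $n^{1/4}$, and $N\le96(a+2)n=\gamma n$.
This proves~(b).

Call $j$ \emph{low} if $2^j\le n/((a+2)\ln n)$.
A low index is negative with probability at most $w_je^{-n/2^j}\le n^{-a-1}$.
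So all the low indices are positive, except with probability $n^{-a}$.
In that case the final index $j$ is such that $j+1$ is not low, which means $2^j>n/(2(a+2)\ln n)$.
For large $n$ this implies $j\ge\ln n$, and then $N\ge2(a+2)j2^j>n$.
This proves~(c).
\end{proof}

Algorithms \textsc{Arbitrary-MC} and \textsc{Common-MC} run \textsc{Estimate}, make the respective attempt once with the returned~$N$, and keep the tentative names.

\begin{theorem}
\label{thm:mc}
Algorithms \textsc{Arbitrary-MC} and \textsc{Common-MC} do not refer to~$n$.
For all $n$ and~$C$, they obey their rules for concurrent writing, always terminate, and assign names that form an initial segment of the positive integers.
For sufficiently large~$n$, they err with probability $\cO(n^{-a})$ and store only values of $\cO(\log n)$ bits.
They take time $\cO(\Tarb(n,C))$ and $\cO(\Tcom(n,C))$, respectively, and use $\cO(n\log n)$ random bits, both in expectation and with probability $1-\cO(n^{-a})$.
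\end{theorem}

\begin{proof}
The claims for all $n$ follow from Lemma~\ref{lem:estimate} and the definition of an attempt.
By Lemma~\ref{lem:estimate}, we always have $\ell=\cO(\log n)$, and $N$ is accurate with probability $1-\cO(n^{-a})$.
Lemmas~\ref{lem:arb} and~\ref{lem:com} then bound the size of values and the probability of error.
They also show that $\cO(n\log n)$ random bits are used with probability $1-\cO(n^{-a})$.
The number of random bits is always $\cO(n\log^2 n)$, so its expectation is $\cO(n\log n)$.

Let $T$ be $\Tarb$ or $\Tcom$, as appropriate, and assume the event in Lemma~\ref{lem:estimate}(b).
By Lemma~\ref{lem:exchange}, procedure \textsc{Estimate} takes time
\[
\cO\bigl((1+n^{1/4}/C)\log\log n\bigr)=\cO(\log\log n+n/C)=\cO(T(n,C)).
\]
The attempt takes time $\cO(T(N,C))$.
This is $\cO(T(n,C))$, because $N\le\gamma n$ and, by concavity, $\lg(1+C/(\gamma n))\ge\lg(1+C/n)/\gamma$.
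Outside this event the time is still polynomial in~$n$, by Lemma~\ref{lem:estimate}(a).
That case has probability at most $\exp(-n^{1/30})$, so it adds $o(1)$ to the expected time.
\end{proof}

Both algorithms have optimal time for every~$C$, by Corollary~\ref{cor:lower}.
When the supply of memory is unbounded, they can also fit the amount they use to the unknown~$n$.

\begin{corollary}
\label{cor:adaptive}
Let $n$ be unknown, let the memory be unbounded, and fix $\delta>0$.
For each of the following pairs of bounds, some algorithm meets them, uses $\cO(n\log n)$ random bits and assigns correct names, all with probability $1-\cO(n^{-a})$.
\begin{itemize}
\item Arbitrary PRAM: time $\cO(\log n/\log\log n)$ with $\cO(n\log\log n/\log n)$ cells, or time $\cO(\log n)$ with $\cO(n/\log n)$ cells.
\item Common PRAM: time $\cO(\log n/\log\log n)$ with $\cO(n\log^\delta n)$ cells, or time $\cO(\log n)$ with $\cO(n)$ cells.
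\end{itemize}
Conversely, the two amounts of memory for the Arbitrary PRAM are necessary for their times, up to constant factors.
On the Common PRAM, time $\cO(\log n/\log\log n)$ requires $n(\log n)^{\Omega(1)}$ cells, and time $\cO(\log n)$ requires $\Omega(n)$ cells.
Here memory is measured by the largest address written, and constants may depend on~$\delta$.
\end{corollary}

\begin{proof}
Run \textsc{Estimate} with no limit on memory.
With probability $1-\cO(n^{-a})$, it uses at most $n^{1/4}$ cells and returns an accurate~$N$.
Then run the attempt with $C$ equal to $\lceil N/\lambda\rceil$, $\lceil N/\ell\rceil$, $\lceil N\ell^\delta\rceil$ or~$N$, respectively, and apply Lemma~\ref{lem:arb} or Lemma~\ref{lem:com}.
For the converse, solve the inequalities in Theorems~\ref{thm:lower-arb} and~\ref{thm:lower-com} for~$C$.
\end{proof}

\section{Conclusion}

We determined the time of naming on anonymous Arbitrary and Common PRAMs, up to a constant factor, for every number of shared cells.
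The same time is attainable without knowing~$n$, with $\cO(n\log n)$ random bits and a polynomially small probability of error.
The bounds are asymptotic, and we have not tried to keep the constants small.

Two assumptions of the model suggest further questions.
Theorem~\ref{thm:lower-com} uses the requirement that conflicting writes never occur, and we do not know whether it remains true when a conflict merely counts as an error.
Our algorithms use the convention that private computation is free, for instance in Chinese remaindering and in choosing permutations.
We have not shown that the same times are attainable when each processor performs only a constant number of word operations per round.

\end{document}
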